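# Limits of Elliptical and Linear Trajectories for Large-Team Persistent Monitoring in Two-Dimensional Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well elliptical and linear trajectories can solve the two-dimensional persistent monitoring problem of Lin and Cassandras. There are $N$ agents of sensing range $r$ in the unit square, uncertainty grows at unit rate everywhere, and the cost is its long-run average. For small $Nr^2$ and sufficiently strong sensing, the optimal cost is asymptotic to $\tau/2$, where $\tau=1/(2Nr)$. We prove that, for small $Nr^2$, a team exceeds this value by a constant factor whenever a fixed fraction of its agents circulate at unit speed on ellipses with axis ratios bounded away from 0 and 1. This holds for all placements and phases, whatever the other agents do. Segments and circles escape the bound. For small $\tau$, $r\le\tau^3$ and sufficiently strong sensing, the least relative excess cost on straight lines lies between constant multiples of $\tau$ and $\tau\log(1/\tau)$. On parallel lines it has exact order $\tau^{2/3}$, while circles achieve $O(\tau^{0.68})$. In this regime, therefore, lines outperform all such ellipses, and no trajectories improve on lines by more than a factor $1+O(\tau\log(1/\tau))$.

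## I. Introduction

In persistent monitoring, mobile agents must keep revisiting an environment that is too large for them to observe at once. Optimal trajectories are expensive to compute, so one usually restricts the paths in advance. For example, Smith, Schwager and Rus [1] fix closed paths and optimize the speed along them.

Cassandras, Lin and Ding [2] reduced the one-dimensional problem to a choice of switching points and waiting times. In two dimensions, Lin and Cassandras [3] compared a segment with a thin ellipse, for one agent and with the cost normalized by the area that agent covers. They concluded in favor of the ellipse, and went on to optimize teams in which every agent traverses an ellipse at unit speed. Later work adopted ellipses on the same grounds [4]. These papers do not bound the loss caused by the restriction.

The closest benchmark is due to Enright and Frazzoli [5]. For a fixed number of agents and $r\to0$, they showed that the least mean detection time in a uniform region of unit area is asymptotic to $1/(4Nr)$. Their trajectories are unrestricted. On a single segment, equal-speed agents minimize the *worst-case* revisit time by splitting the segment evenly [6]. For the average cost considered here, that strategy loses a factor of $4/3$.

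In this paper, we measure the loss for a whole team on a fixed square with uniform uncertainty growth. Set $\tau=1/(2Nr)$ and write the cost as $(1+\mathcal E)\tau/2$. For small $\tau$ and $r\le\tau^3$ we obtain the following bounds. The lower bounds hold for every sensing strength, and the upper bounds for sufficiently strong sensing.

| Trajectories | Least excess $\mathcal E$ |
|---|---|
| A fraction $\eta$ on unit-speed ellipses with axis ratio in $[\eta,1-\eta]$ | at least $c_\eta>0$ |
| Parallel lines | $\Theta(\tau^{2/3})$ |
| Unit-speed circles | $O(\tau^{0.68})$ |
| Arbitrary lines | between $c\tau$ and $C\tau\log(1/\tau)$ |

The first row is the main result and requires only that $Nr^2$ be small. Its starting point is the classical fact that the parallel curves of a noncircular ellipse are not ellipses (see, e.g., [7]). The difficulty is to exclude every way of evading this fact by letting ellipses cross and coordinating the agents in time.

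Two ideas are borrowed from materials science. The exponent $2/3$, and the period doubling that attains it, come from the theory of branching microstructure of Kohn and Müller [8]. Filling an Apollonian packing with equidistant layers comes from the study of smectic liquid crystals [9].

Section II states the problem and Section III derives the benchmark. Section IV proves the lower bound for ellipses. Sections V and VI treat lines and circles, and Section VII concludes.

## II. Persistent Monitoring Problem Formulation

Let $\Omega=[0,1]^2$. Agent $n\in\{1,\dots,N\}$ follows a 1-Lipschitz path $s_n:[0,\infty)\to\Omega$. The sensing function $p(D)\in[0,1]$ is nonincreasing, positive for $D<r$, and zero for $D>r$. The joint detection probability is
$$P(\omega,t)=1-\prod_n\bigl[1-p(|\omega-s_n(t)|)\bigr].$$
As in [3, Sec. IV], every point carries an uncertainty $R(\omega,t)$. We take $R(\omega,0)=0$ and $\dot R=1-BP$, except that $\dot R=0$ when $R=0$ and $BP\ge1$. The constant $B>1$ is the sensing strength. The cost is
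$$J=\limsup_{T\to\infty}\frac1T\int_0^T\!\!\int_\Omega R\,d\omega\,dt .$$

A point is *visited* when some agent is within distance $r$ of it. Its *age* $G(\omega,t)$ is the time since its last visit, with time 0 counted as a visit. Define $H$ like $J$, with $G$ in place of $R$, and set
$$\tau=\frac1{2Nr},\qquad \mathcal E=\frac{2H}{\tau}-1 .$$
The next lemma lets us work with ages.

**Lemma II.1.** *We always have $J\ge H$. Conversely, let $G'$ and $H'$ be computed with the range $(1-2\epsilon)r$, where $0<\epsilon<1/2$. If $G'\le\Gamma$ and $[Bp((1-\epsilon)r)-1]\epsilon r\ge\Gamma$, then $J\le H'$.*

**Proof.** Between visits $\dot R=1$, so $R\ge G$. For the converse, use
$$R(\omega,t)=\max_{0\le u\le t}\int_u^t(1-BP)\,dv.$$
Suppose $\omega$ is visited at time $t$ with the reduced range. The integrand is at most $-\Gamma/(\epsilon r)$ on $[t-\epsilon r,t]$, and another such visit occurs at most $\Gamma$ before $t-\epsilon r$. Iterating backward shows that all the integrals are nonpositive. Hence $R=0$ at these visits, and $R\le G'$. ∎

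**Remark 1.** Our lower bounds on $\mathcal E$ thus apply to $2J/\tau-1$ for every $B$. All our constructions have $G=O(\tau)$. Running them with the reduced range and $\epsilon=\tau$ gives the same upper bounds for $2J/\tau-1$, up to $O(\tau)$, once $B$ is large enough in terms of $N$, $r$ and $p$.

Constants $c,C$ and implied constants are absolute unless indicated otherwise. If a construction uses fewer than $N$ agents, the spare ones duplicate existing agents.

## III. Unrestricted Agent Trajectories

We use the classical tube inequality
$$\text{area within distance }r\text{ of a path of length }\ell\ \le\ 2r\ell+\pi r^2. \tag{1}$$
It holds for polygonal paths by adding one edge at a time, and in general by approximation.

Choose $\omega\in\Omega$ and $t\in[\tau,T]$ uniformly, and let
$$V(\sigma)=\Pr(G\le\sigma),\qquad \delta_T=\frac{2\,\mathbb EG}{\tau}-1+\frac{\pi r}{\tau}.$$
Then $\limsup_T\delta_T=\mathcal E+\pi r/\tau$. Since $\mathbb EG\ge\int_0^\tau(1-V)\,d\sigma$,
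$$\int_0^\tau\Bigl[\frac{\sigma+\pi r/2}{\tau}-V(\sigma)\Bigr]d\sigma\le\frac{\tau\delta_T}{2}. \tag{2}$$
The integrand is nonnegative by (1), and it is at least $\sigma/\tau-V(\tau)$. Consequently,
$$\mathcal E\ge-\pi r/\tau,\qquad \Pr(G>\tau)\le\sqrt{\delta_T}. \tag{3}$$

On the other hand, spacing the agents equally on a closed sweep of length $1/(2r)+O(1)$ gives $\mathcal E\le O(r)$. Since $r/\tau=2Nr^2$, the least value of $H$ is asymptotic to $\tau/2$ as $Nr^2\to0$. This is the constant found in [5].

## IV. A Lower Bound for Elliptical Trajectories

Fix $\eta\in(0,1/2)$. Call an agent *proper* if it circulates at unit speed, in either direction, on an ellipse whose semi-axes satisfy $\eta\le b/a\le1-\eta$. Ellipses may cross or coincide.

**Proposition IV.1.** *There is $c_\eta>0$ with the following property. If $Nr^2\le c_\eta$ and at least $\eta N$ agents are proper, then $\mathcal E\ge c_\eta$, whatever the trajectories of the other agents.*

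The proof has two ingredients. In a nearly optimal team, the recent paths near a proper agent must look like parallel lanes at spacing $2r$. Two proper agents traveling side by side cannot maintain such a spacing, yet they stay in step while they lose it.

Throughout the proof we rescale space and time by $1/r$. The range becomes 1, and $\Omega$ becomes a square of area $2N\tau$. We write $D(z,\rho)$ for the closed disc with center $z$ and radius $\rho$.

### A. Local structure of efficient trajectories

Fix $t>\tau$. A *trail point* is a pair $(n,u)$ with $u\in[t-\tau,t]$, and its position is $s_n(u)$. Let $\lambda$ be time measure on trail points. Its total mass is $N\tau$.

A point $\omega\in\Omega$ with $0<G(\omega,t)\le\tau$ is *owned* by the trail point of its last visit, with ties broken by index. Let $\mu$ assign to a set of trail points the area it owns.

For an arc $I$, let $S(I)$ be its closed unit neighborhood minus the open unit disc about its final point. Write $|I|$ for its duration. Apart from its final trail point, $I$ owns only points of $S(I)$. By (1),
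$$|S(I)|\le2\,\mathrm{length}(I)\le2|I|. \tag{4}$$
Hence $\mu\le2\lambda$, and the mass of $2\lambda-\mu$ equals the unowned area of $\Omega$.

Define the *defect measure* $\Delta$ on the plane as the image of $2\lambda-\mu$ under position, plus area measure on the unowned part of $\Omega$. A trail point at $z$ is *$\gamma$-good at time $t$* if $D(z,1/\gamma)$ lies in $\Omega$, contains none of the $2N$ trail ends, and has defect at most $\gamma$.

**Lemma IV.2.** *Given an integer $K\ge4$ and $\epsilon>0$, the following holds for all small enough $\gamma$. Let $(n,u)$ be $\gamma$-good, and let agent $n$ have unit speed and curvature at most $\gamma$. Take coordinates with origin $s_n(u)$ and first axis along $\dot s_n(u)$. Then there are trail points $(n_j,u_j)$ and signs $e_j$, for $|j|\le K$, such that*
$$|s_{n_j}(u_j+h)-(e_jh,2j)|\le\epsilon/3\qquad(|h|\le3K). \tag{5}$$
*Every trail point positioned in $D(0,2K+1)$ belongs to one of these $2K+1$ arcs, which we call passes.*

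**Proof.** Suppose there are counterexamples with $\gamma\to0$. A trail point owns only points within distance 1 of it. So, for fixed $\rho$, the time spent by trails in $D(0,\rho)$ is at most $\pi(\rho+1)^2/2+o(1)$.

Take any sequence of trail points $(m,v)$ with bounded positions. The trail ends recede to infinity, so a subsequence of the paths $s_m(v+\cdot)$ converges locally uniformly to a 1-Lipschitz curve defined on $\mathbb R$.

Begin with $(n,u)$. For $\rho=1,2,\dots$, keep selecting such sequences in $D(0,\rho)$, passing to subsequences as needed. Each new selection must differ from every earlier one in its agent or by a time tending to infinity. The time bound allows only finitely many selections for each $\rho$.

A diagonal argument now gives a locally finite family of limit curves. The trail points in any fixed disc lie within bounded time of finitely many selections. Each limit curve spends finite time in bounded sets, so both of its ends go to infinity.

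The closed unit neighborhoods of these curves cover the plane, since the unowned area tends to zero locally. Moreover, for finitely many arcs that are on distinct curves or disjoint in time,
$$\Bigl|\bigcup_I S(I)\Bigr|\ge2\sum_I|I| .$$
Indeed, the approximating arcs own this much area up to $o(1)$, and that area eventually lies in any given neighborhood of the compact set on the left.

Comparison with (4) shows that each curve has unit speed, that equality holds in (1) for each arc, and that the sets $S(I)$ overlap only in null sets. Taking arcs whose final points are far away, we see that distinct curves are at distance at least 2.

Each curve is also injective. Otherwise it contains a loop, which we split into two arcs with distinct endpoints $z,z'$. Both unit neighborhoods contain $D(z,1)\cup D(z',1)$, whose area exceeds $\pi$. Then (1) is strict for the loop, a contradiction.

The first curve is the line $y=0$. Suppose the line $y=2j$ is one of the curves. By covering and local finiteness, every point $(x,2j+1)$ is within distance 1 of another curve. By separation, the only possible point of that curve is $(x,2j+2)$. Separation and connectedness then put the whole line $y=2j+2$ on a single curve. That curve is injective with both ends at infinity, so it equals the line.

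The same argument works downward. Thus the curves are exactly the lines $y=2j$, each traversed once at unit speed. The conclusion of the lemma therefore holds far along the sequence, a contradiction. ∎

### B. Two agents side by side

**Lemma IV.3.** *There is $\epsilon=\epsilon(\eta)\in(0,1/10)$ such that the following holds for every $K$ and all small enough $\gamma$. Let $\alpha,\beta$ be proper agents on ellipses $E_\alpha,E_\beta$ of curvature at most $\gamma$, and put $f(v)=\operatorname{dist}(s_\alpha(v),E_\beta)$. Suppose that*

- *$|f(u)-d|\le\epsilon$ for some $d\in\{2,4,\dots,2K\}$;*
- *the point of $E_\beta$ nearest to $s_\alpha(u)$ is $s_\beta(u')$;*
- *the angle between $\dot s_\alpha(u)$ and $\dot s_\beta(u')$ is at most $\pi/8$.*

*Then there is a nontrivial interval $I$ starting at $u$, no longer than the period of $\alpha$, such that:*

*(i) on $I$ we have $|f-d|\le1/10$, and the nearest point is $s_\beta(w(v))$ with $|w(v)-v|\le|u'-u|+30K$;*

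*(ii) on at least half of $I$ we have $|f-d|>\epsilon$.*

**Proof.** Put $c_0=\eta^2/10$ and require $\epsilon<c_0$. Let $I$ be the longest interval starting at $u$, of length at most one period of $\alpha$, on which $|f-d|\le c_0$.

*The agents stay in step.* A disc of radius $1/\gamma$ rolls freely inside $E_\beta$, so the nearest point is unique and varies smoothly on $I$. Write
$$s_\alpha(v)=s_\beta(w)+\tilde f\,\nu(w),\qquad w(u)=u',$$
where $\nu$ is the outer normal and $\tilde f=\pm f$ has constant sign. Let $\theta$ be the signed angle between the two velocities, and let $\kappa$ denote curvature. Differentiation gives
$$(1+\kappa_\beta\tilde f)\,w'=\cos\theta,\qquad \tilde f'=\sin\theta,\qquad|\theta'|\le3\gamma . \tag{6}$$
For $|\theta|$ to grow from $\pi/8$ to $\pi/4$ would take time at least $\pi/(24\gamma)$. For small $\gamma$, this would change $f$ by more than $2c_0$. Thus $|\theta|<\pi/4$ and $w'>0$ on $I$.

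The tangent of $\alpha$ turns by at most $2\pi$ on $I$, so the tangent of $\beta$ turns by at most $3\pi$. Since $f\le3K$, integrating the first identity in (6) gives
$$w(v)-w(u)\le v-u+9\pi K.$$
For the reverse bound, consider $\langle s_\alpha(v)-s_\beta(w),\dot s_\alpha(v)\rangle$. It is bounded by $3K$, and its derivative differs from $1-w'\cos\theta$ by at most $3K\kappa_\alpha$. Hence
$$w(v)-w(u)\ge v-u-(6+6\pi)K.$$
This proves (i).

*The spacing cannot last a full period.* Suppose it does. Then the nearest point sweeps all of $E_\beta$. Let $\tilde d=\pm d$ have the sign of $\tilde f$, and let $h_\alpha,h_\beta$ be the support functions of the ellipses. For every unit vector $\nu$,
$$|h_\alpha(\nu)-h_\beta(\nu)-\tilde d|\le c_0 . \tag{7}$$
The lower estimate on $h_\alpha$ uses the point of $E_\alpha$ whose nearest point has normal $\nu$. The upper estimate holds because the signed distance of $z$ from $E_\beta$ is $\max_\nu[\langle z,\nu\rangle-h_\beta(\nu)]$.

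Averaging over $\pm\nu$ gives (7) for the half-widths $W_\alpha,W_\beta$. The squared half-width of an ellipse is a quadratic form in the direction, so both ellipses satisfy
$$W(0)^2+W(\pi/2)^2=W(\pi/4)^2+W(3\pi/4)^2 .$$
In the axes of $E_\alpha$, the four values of $W_\alpha$ are $a,b,m,m$, where $m^2=(a^2+b^2)/2$. Subtracting the two identities and using (7) yields
$$d\,(2m-a-b)\le4c_0a+9K^2 .$$
However,
$$2m-a-b=\frac{(a-b)^2}{2m+a+b}\ge\frac{\eta^2a}{4}.$$
As $d\ge2$, we get $\eta^2a/10\le9K^2$. This fails for small $\gamma$, because $a\ge1/\gamma$. Therefore $|f-d|=c_0$ at the right end of $I$.

*The spacing is wrong on half of $I$.* In the axes of $E_\beta$, let
$$F(x,y)=\frac{b_\beta}{2}\Bigl(\frac{x^2}{a_\beta^2}+\frac{y^2}{b_\beta^2}-1\Bigr),\qquad Q=F^2-d^2|\nabla F|^2 .$$
On $E_\beta$ we have $\eta\le|\nabla F|\le1$, and the Hessian of $F$ has norm $1/b_\beta\le\gamma$. Expanding about the nearest point gives
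$$Q(s_\alpha(v))=|\nabla F(s_\beta(w))|^2(f^2-d^2)+O(\gamma K^3).$$
Hence, uniformly on $I$ as $\gamma\to0$,
$$\eta^2|f-d|-o(1)\le|Q|/d\le3|f-d|+o(1). \tag{8}$$

Along $E_\alpha$, the function $Q$ is a trigonometric polynomial of degree at most 4 in the eccentric anomaly. For such a polynomial, an interval $X$ and a measurable $Y\subset X$, the Turán–Nazarov inequality [10] states that
$$\sup_X|Q|\le(C|X|/|Y|)^8\sup_Y|Q|.$$
Suppose $|f-d|\le\epsilon$ on half of $I$. Arc length per unit anomaly lies in $[b,a]$, so this holds on a fraction at least $\eta/2$ of the anomaly interval. By (8),
$$\eta^2c_0\le3\epsilon\,(2C/\eta)^8+o(1).$$
A small enough $\epsilon(\eta)$ makes this false, which proves (ii). ∎

### C. Proof of Proposition IV.1

Suppose the proposition fails. Then there is a sequence of teams, each with at least $\eta N$ proper agents, such that $Nr^2\to0$ and $\limsup\mathcal E\le0$. After rescaling, $\tau\to\infty$. Choose each horizon $T$ so large that $\delta_T\to0$, and that $\tau$ and the periods of all proper agents are $o(T)$. By (1) and (3), the time average of $\Delta(\mathbb R^2)$ is $o(N\tau)$.

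Fix an integer $K>62/\eta$. Take $\epsilon$ from Lemma IV.3, and $\gamma\ll1/K$ small enough for both lemmas. Choose $t\in[\tau,T]$ uniformly, and then a trail point $(n,u)$ uniformly. Up to $o(1)$ in total variation, $u$ is uniform on $[0,T]$.

The trail point is $\gamma$-good with probability $1-o(1)$. To see this, consider a point owned by a bad trail point. Either it lies within $1+1/\gamma$ of $\partial\Omega$ or of a trail end, or the disc of that radius about it has defect above $\gamma$. By Fubini's theorem and Markov's inequality, such points have area
$$O_\gamma\bigl(\sqrt{N\tau}+N+\Delta(\mathbb R^2)\bigr).$$
Now use $2\lambda(\text{bad})\le\mu(\text{bad})+\Delta(\mathbb R^2)$ and average over $t$.

Call a proper agent *large* if its perimeter is at least $\tau/2$. Any other proper agent owns area at most $\tau+\pi$, and so contributes at least $\tau-\pi$ to the defect. Thus at least $(\eta-o(1))N$ agents are large. Their curvature is at most $4\pi/(\eta^2\tau)$, which is eventually below $\gamma$.

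For a large agent $\alpha$, make two definitions.

- $(\alpha,u)$ is *paired* if the hypotheses of Lemma IV.3 hold for some large $\beta$, with $|u'-u|\le0.6\tau$.
- $(\alpha,u)$ is *misaligned* if, for some large $\beta$ and some $v$ with $|v-u|\le0.7\tau$, the point of $E_\beta$ nearest to $s_\alpha(u)$ is $s_\beta(v)$, and its distance is at most $2K+1$ and differs from every even integer by more than $\epsilon$.

*(i) Misalignment has probability $o(1)$.* For a set of times $t$ of measure at least $0.3\tau$, both $(\alpha,u)$ and $(\beta,v)$ are trail points. If $(\alpha,u)$ were good at such a time, then $(\beta,v)$ would lie on some pass $j$. By (5), the distance to $E_\beta$ would be within $\epsilon/3$ of $2|j|$. So $(\alpha,u)$ is bad at all these times, and the claim follows.

*(ii) Pairing has probability $o(1)$.* Eventually $30K\le0.1\tau$. By Lemma IV.3, every paired time then starts an interval, no longer than one period, of which at least half is misaligned. Apply the Hardy–Littlewood maximal inequality to each agent. It bounds the measure of the paired times by a constant times that of the misaligned times, plus $o(T)$.

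*(iii) Being large, good and unpaired has probability at most $62/K$.* Let $U$ be the set of such trail points at time $t$. Consider a disc of radius $K/2$ containing one of them, and apply Lemma IV.2 there. We claim that the elements of $U$ in this disc lie on at most four passes.

Otherwise, three of them lie on distinct passes with the same sign. Two of these, say $(\alpha,v)$ on pass $i$ and $(\beta,v')$ on pass $j$, satisfy $|v-v'|\le\tau/2$. Also $2\le2|i-j|\le K+1$.

The point of pass $j$ nearest to $s_\alpha(v)$ is interior to that pass, and its distance is within $\epsilon$ of $2|i-j|$. It is the foot of a normal shorter than $1/\gamma$, so it is the nearest point on all of $E_\beta$. Its time differs from $v$ by at most $\tau/2+6K\le0.6\tau$. By (5) and the curvature bound, the two velocities make an angle below $\pi/8$. Thus $(\alpha,v)$ is paired, a contradiction.

Every disc of radius $K/2$ therefore contains at most $24K$ of the $\lambda$-measure of $U$. Integrating over centers in $\Omega$ gives
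$$\lambda(U)\,\pi K^2/4\le48KN\tau,$$
which proves (iii).

Combining these estimates gives $\eta\le62/K+o(1)$, contrary to the choice of $K$. ∎

## V. Optimal Linear Trajectories

We return to the unit square. A team is *linear* if each agent stays on a fixed line, along which it may move arbitrarily at speed at most 1. This is the alternative to ellipses discussed in [3, Sec. IV]. Let $\mathcal E_{\rm lin}$ be the infimum of $\mathcal E$ over linear teams, and let $\mathcal E_\parallel$ be the infimum when all the lines are parallel.

**Proposition V.1.** *If $\tau$ is sufficiently small and $r\le\tau^3$, then*
$$c\tau\le\mathcal E_{\rm lin}\le C\tau\log(1/\tau),\qquad c\tau^{2/3}\le\mathcal E_\parallel\le C\tau^{2/3}.$$
*The upper bound on $\mathcal E_\parallel$ also holds with $r\le\tau$ in place of $r\le\tau^3$.*

The proof occupies the next three subsections.

### A. Lower bounds

Put $\delta=\mathcal E+\pi r/\tau$, which we may assume finite. Let $x(t)$ be the coordinate of a uniformly chosen agent along its line, and define
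$$Y(\sigma)=\mathbb E\bigl[\sigma-\operatorname{osc}_{[t-\sigma,t]}x\bigr],$$
where osc denotes maximum minus minimum. This function is nonnegative and nondecreasing. An agent sweeps area $2r\operatorname{osc}x+\pi r^2$, so the integrand of (2) is at least $Y(\sigma)/\tau$. Hence
$$Y(\tau/2)\le\tau\delta_T . \tag{9}$$

We next bound the cost of turning around. Let $\sigma=\tau/2$ and $\ell\ge2\tau$, and suppose $|x(t+\ell)-x(t)|\le\ell/4$. The function $Z(v)=x(v)-x(v-\sigma)$ is 2-Lipschitz and satisfies
$$\Bigl|\int_t^{t+\ell}Z\,dv\Bigr|\le\sigma(\ell/4+\sigma)\le\sigma\ell/2 .$$
So $|Z|\le\sigma/2$ somewhere in $[t,t+\ell]$, and $|Z|\le3\sigma/4$ on a subinterval of length $\sigma/8$. Since $\operatorname{osc}_{[v-\sigma,v]}x\le(\sigma+|Z(v)|)/2$,
$$\int_t^{t+\ell}\bigl(\sigma-\operatorname{osc}_{[v-\sigma,v]}x\bigr)dv\ge\sigma^2/64 .$$
Markov's inequality and (9) now give
$$\limsup_{T\to\infty}\mathbb E|x(t+\ell)-x(t)|\le\ell/8\quad\Longrightarrow\quad\delta\ge\frac{\tau}{512\,\ell}. \tag{10}$$
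The hypothesis always holds for $\ell=12$, because $\Omega$ has diameter $\sqrt2$. As $r/\tau\le\tau^2$, this proves $\mathcal E_{\rm lin}\ge c\tau$.

Now suppose the lines are parallel, and rotate coordinates to make them horizontal. For each height $y$, consider the $k(y)$ agents whose lines are within $r$ of $y$. Sort their horizontal coordinates as
$$x^y_1(t)\le\dots\le x^y_{k(y)}(t).$$
These functions are 1-Lipschitz. Since $\int k\,dy=1/\tau$, we can choose $(y,j)$ at random with weight $\tau\,dy$.

Sorting does not change the set swept by the agents' vertical diameters, and the discs add at most $\pi r^2$ per agent. Thus (9) and (10) remain valid for $x=x_j^y$.

Enclose the range of each $x_j^y$ over $[t-\tau,t]$ in an interval of length $\tau$. Let $m_t(x,y)$ count the intervals at height $y$ that contain $x$. Let $q_t$ be the area where $G(\cdot,t)>\tau$. Then $\int m_t=1$, and $m_t\ge1$ on $\Omega$ outside an area of at most $q_t+\pi Nr^2$. Therefore
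$$\|m_t-\mathbf 1_\Omega\|_1\le2q_t+\pi r/\tau .$$

At each height, $m_t$ and $m_{t'}$ have equal mass and lie in a common interval of length 2. Their transport distance is thus at most their $L^1$ distance. Collapsing each interval onto its agent's position costs at most $k(y)\tau^2$ in total. Since the sorted matching is optimal on a line,
$$\tau\sum_j|x_j^y(t)-x_j^y(t')|\le\int|m_t-m_{t'}|\,dx+2k(y)\tau^2 .$$
Integrate over $y$ and apply (3). For every fixed $\ell$,
$$\limsup_{T\to\infty}\mathbb E|x(t+\ell)-x(t)|\le4\sqrt\delta+3\tau .$$
Taking $\ell=32(\sqrt\delta+\tau)$ in (10) gives $\delta(\sqrt\delta+\tau)\ge2^{-14}\tau$. Hence $\mathcal E_\parallel\ge c\tau^{2/3}$.

### B. Construction on parallel lines

We cover $\Omega$ with $\lceil1/(2r)\rceil$ horizontal lanes and use the same schedule on each. The agents form a convoy whose oscillations become shorter toward the ends of the lane.

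For $\theta>0$, let $h$ be the integer power of two with $h\le\theta<2h$, and set
$$U(\theta,t)=\theta-|\operatorname{dist}(t,4h\mathbb Z)-\theta| .$$
At $\theta=h$ this equals $\operatorname{dist}(t,2h\mathbb Z)$, so $U$ is continuous and 2-Lipschitz in $\theta$. Also $0\le U\le\theta$ and $|\partial_tU|=1$. There are at most four reversals per period $4h>2\theta$.

With $L=1-9\tau$, define
$$\theta(\xi)=\tau^{1/3}\bigl(27\tau+\min(\xi,L-\xi)\bigr)^{2/3},\qquad x_j(t)=j\tau+U(\theta_j,t),$$
where $\theta_j=\theta(j\tau)$ and $0\le j\le L/\tau$. We have $\theta\ge9\tau$, $|\theta'|\le2/9$ and $\theta'^2\le\tau/\theta$. The agents therefore stay in $[0,1]$. Their spacings lie in $[\tau/2,3\tau/2]$ and equal $\tau(1+O(\sqrt{\tau/\theta_j}))$.

Add two agents shuttling on $[0,10\tau]$ and $[1-10\tau,1]$. These end zones contribute $O(\tau^2)$ to $H$. The total number of agents is at most $N(1-6\tau)(1+2r)\le N$.

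Every point of the middle zone always lies between two convoy agents. In any time window of length $18\tau$, each agent makes a monotone run of length at least $3\tau$. So the gaps between passages over such a point are at most $18\tau$.

A gap of length $g$ contributes at most
$$g^2/2=\tau g-\tau^2/2+(g-\tau)^2/2$$
to the time integral of the age. Integrated over the middle zone, the number of passages per unit time is the total speed of the agents there, which is $1/\tau-O(1)$. Hence
$$H\le\frac\tau2+O(\tau^2)+\frac12\sum_j\operatorname{avg}_t\,(g_j(t)-\tau)^2 .$$
Here $g_j(t)$ is the gap that begins at position $x_j(t)$ and time $t$, and positions in the end zones are omitted.

Suppose none of the agents $j-1,j,j+1$ reverses during $[t,t+2\tau]$. The spacing bounds force them to move in the same direction, so $g_j(t)$ is the spacing behind agent $j$. The remaining times form a fraction $O(\tau/\theta_j)$, and at those times $g_j=O(\tau)$. The last sum is therefore
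$$O\Bigl(\tau^2\sum_j\frac{\tau}{\theta_j}\Bigr)=O\Bigl(\tau^2\int_0^L\frac{d\xi}{\theta(\xi)}\Bigr)=O(\tau^{5/3}).$$
This proves $\mathcal E_\parallel\le C\tau^{2/3}$.

### C. Construction on slightly tilted lines

Two opposing streams on the same line cannot visit all its points at equal intervals. They can do so, up to a small error, if their lanes have slightly different slopes. We first cover $[0,1]$ twice by moving intervals, and then fill each interval with agents at half density.

*Step 1: a moving double cover.* Let $\phi$ be the triangle wave of period 4 with $\phi(t)=t$ on $[-1,1]$. Let $h_0$ be a power of two comparable to a large constant times $\tau$. For each power of two $h\in[h_0,1/4]$, define two *packets*
$$h\bigl(\tfrac12+|\tfrac12\pm\phi(t/h)|\bigr)+[0,h],$$
and include their mirror images under $x\mapsto1-x$. There are $M=O(\log(1/\tau))$ packets, of total length at most 2.

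A packet of length $h$ moves at unit speed, in monotone runs of duration $h/2$ or $3h/2$. It reverses only at times in $(h/2)\mathbb Z$, and its endpoints follow lines $x\pm t\in h\mathbb Z$.

Put $w_h=\operatorname{dist}(t,h\mathbb Z)$ and
$$\Theta_h(x)=\mathbf 1\{x\ge h-w_h\}+\mathbf 1\{x\ge h+w_h\}.$$
The indicators of the two unmirrored packets of length $h$ sum to $\Theta_h-\Theta_{2h}$, except at endpoints. To check this, scale to $h=1$. The packets are then $[1-w_1,2-w_1]$ and $[1+w_2,2+w_2]$. The identity follows in each of the two cases $w_1=w_2$ and $w_1=1-w_2$.

The sum over $h$ telescopes, and $\Theta_{1/2}(x)+\Theta_{1/2}(1-x)=2$. Thus, apart from endpoints, the packets cover $[2h_0,1-2h_0]$ exactly twice and cover no point more than twice. A packet covering $x$ has length between $d(x)/3$ and $2d(x)$, where $d(x)=\min(x,1-x)$. So overlapping packets have lengths within a factor 4.

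For a packet of length $h$, divide the $(x,t)$ plane into *cells* by the lines on which $t$, $t+x$ or $t-x$ belongs to $(h/8)\mathbb Z$. In each cell it occupies, the overlapping packet (its *partner*) and both velocities are constant.

*Step 2: lanes and phases.* Number the packets $k=1,\dots,M$. Give packet $k$ the lanes
$$y=y_0+m_kx,\qquad m_k=k\tau/M,\qquad y_0\in2r\mathbb Z\cap[0,1-\tau].$$
Mark points at spacing $2\tau$ throughout the packet, with an offset chosen so that none travels along a cell boundary. On each lane, assign one agent to each marked point $X(t)$.

Within a cell, the agent's horizontal coordinate is to be $X(t)-v_k\ell$. Here $v_k=\pm1$ is the packet's velocity, and the delay $\ell$ depends only on the packet, lane and cell. If the partner is $k'$, choose $\ell$ modulo $2\tau$ so that the agents pass $x$ at times
$$t\equiv v_kx+\zeta y_0+\tau\mathbf 1\{k>k'\}\pmod{2\tau},\qquad\zeta=\frac{v_k-v_{k'}}{m_k-m_{k'}} . \tag{11}$$
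If there is no partner, choose any residue.

A point $(x,y)$ with $2\tau\le y\le1-2\tau$ is served by a lane with $|y_0-(y-m_kx)|\le r$. By the choice of $\zeta$, we have $v_k-\zeta m_k=v_{k'}-\zeta m_{k'}$. So at this point the two schedules (11) interleave into a single progression of step $\tau$, with error at most
$$|\zeta|r\le2Mr/\tau\le2M\tau^2. \tag{12}$$

*Step 3: the speed constraint.* During a run with velocity $v$, label each occupied cell by
$$i=\lfloor8t/h\rfloor+\lfloor8(t+vx)/h\rfloor,$$
shifted so that the least label in the run is 0. The labels are bounded by an absolute constant, and they strictly increase whenever a marked point changes cell. Choose $\ell\in[2i\tau,2(i+1)\tau)$ with the required residue. The delays then increase along each run, and $0\le\ell\le\Lambda\tau$ for an absolute constant $\Lambda\ge1$. Require $h_0\ge1000\Lambda\tau$.

Prescribe the coordinate $X(t)-v_k\ell$ only when the marked point stays in one cell throughout $[t-\Lambda\tau,t+\Lambda\tau]$. Consider two prescribed times $t<t'$ in different cells.

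- If they belong to the same run, then $t'-t\ge2\Lambda\tau$. The displacement has magnitude $t'-t-(\ell'-\ell)\le t'-t$.
- If they belong to different runs, then $X$ travels at least $\Lambda\tau$ in each direction between them. Its displacement is at most $t'-t-2\Lambda\tau$, and the delays add at most $2\Lambda\tau$.

Linear interpolation thus gives horizontal speed at most 1 and keeps the agents in $\Omega$. Slowing the whole schedule by the factor $\sqrt{1+\tau^2}$ enforces the true speed limit at relative cost $O(\tau^2)$.

*Step 4: the cost.* Fix $(x,y)$ with $d(x)\ge2h_0$ and $2\tau\le y\le1-2\tau$. Let $h$ be the least packet length that is at least $d(x)/3$. Its grid refines the grids of all packets that ever cover $x$.

Call $t$ *regular* if $t$ and $t\pm x$ are all farther than $10\Lambda\tau$ from $(h/8)\mathbb Z$. Within $4\tau$ of a regular time, every passage in (11) is made by an agent at its prescribed position. The irregular times form stretches of length $O(\tau)$, which occur at rate $O(1/d(x))$. By (12), the age is always $O(\tau)$, and its time average is at most
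$$\tau/2+O(M\tau^2)+O(\tau^2/d(x)).$$

Cover the remaining frame of width $O(\tau)$ with $O(\tau N)$ agents shuttling on segments of length $O(\tau)$. Integration gives $H\le(\tau/2)(1+O(M\tau))$. The number of agents is at most
$$\frac{1/\tau+M}{2r}+O(\tau N)=N(1+O(M\tau)).$$
Running the construction with $(1+CM\tau)\tau$ in place of $\tau$ brings this down to at most $N$. Hence $\mathcal E_{\rm lin}\le C\tau\log(1/\tau)$, and Proposition V.1 is proved. ∎

### D. Linear vs elliptical teams

The comparison with ellipses needs only a moderate sensing strength. Uncertainty is removed at total rate at most $BN\pi r^2$, so any team with finite cost must have $B\ge2\tau/(\pi r)$. A constant multiple of this value suffices.

**Corollary V.2.** *Fix $\eta\in(0,1/2)$ and a sensing profile $p(D)=p_1(D/r)$. There is $B_0$ such that the following holds whenever $\tau$ and $r/\tau$ are sufficiently small and $B\ge B_0\tau/r$. Some team on parallel lines has $J\le(1+c_\eta/2)\tau/2$, whereas every team with at least $\eta N$ proper agents has $J\ge(1+c_\eta)\tau/2$.*

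**Proof.** For the first claim, run the construction of Section V-B with range $(1-2\epsilon)r$, for a small fixed $\epsilon$ depending on $\eta$. Then apply Lemma II.1 with $\Gamma=O(\tau)$. The second claim follows from Proposition IV.1 and $J\ge H$. ∎

**Remark 2.** The corollary can also be realized within the parametric family of [3]. In Section V-B, use $x_j=j\tau+\operatorname{dist}(t,2\sqrt\tau\,\mathbb Z)$, and cover end zones of width $O(\sqrt\tau)$ with $O(\tau^{-1/2})$ short shuttles per lane. After enlarging $\tau$ by a factor $1+O(\sqrt\tau)$ to pay for these agents, the same calculation gives $\mathcal E\le O(\sqrt\tau)$. Every agent now traverses an ellipse with $b=0$ at unit speed.

## VI. Circular Trajectories

It remains to examine the other end of the range of shapes, $b=a$. We use the following result of Boyd [11]. The Apollonian packing of a curvilinear triangle bounded by three mutually tangent circles fills it up to a null set, and the exponent of convergence of its radii is less than $1.314534$. By a Möbius transformation, the same holds when one side is straight.

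**Proposition VI.1.** *If $\tau$ is sufficiently small and $r\le\tau$, some team moving at unit speed on circles has $\mathcal E\le C\tau^{0.68}$.*

**Proof.** Take the inscribed disc of $\Omega$ and, in each corner, the chain of successively tangent discs touching both sides. What remains consists of eight sequences of similar curvilinear triangles of geometrically decreasing size. Their Apollonian packings complete a packing of $\Omega$ whose radii satisfy
$$\sum_i\pi\rho_i^2=1,\qquad\sum_i\rho_i^{1.32}<\infty.$$
It follows that
$$\sum_{\rho_i<\tau}\rho_i^2+\tau\sum_{\rho_i\ge\tau}\rho_i=O(\tau^{0.68}). \tag{13}$$

In each disc of radius $\rho\ge\tau$, draw concentric circles of radii $(2j-1)r$, for $1\le j\le\rho/(2r)$. On a circle of length $\ell$, space $\lceil\ell/\tau\rceil$ agents equally. This uses at most $N(\pi\rho^2+\tau\rho)$ agents. Every point within $\rho-2r$ of the center then has mean age at most $\tau/2$.

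Divide $\Omega$ into squares of side $1/\lceil1/\tau\rceil$. By (13), the squares that contain an unserved point have total area $O(\tau^{0.68})$. In each of them, take homothetic copies of the inscribed circle about the center and about the four corners, with ratios $k/\lceil2\tau/r\rceil\in(0,1]$. These circles lie in the square and pass within $r$ of each of its points. One agent per circle keeps the age there $O(\tau)$, using $O(\tau/r)=O(\tau^2N)$ agents per square.

Altogether, $H\le(\tau/2)(1+O(\tau^{0.68}))$ with $N(1+O(\tau^{0.68}))$ agents. Enlarging the parameter $\tau$ by a factor $1+O(\tau^{0.68})$ completes the proof. ∎

**Remark 3.** Proposition VI.1 and Remark 2 show that both restrictions on $b/a$ in Proposition IV.1 are necessary. Moreover, $0.68>2/3$. In the regime of Proposition V.1, circles therefore have strictly lower mean age than every team on parallel lines once $\tau$ is small enough. The margin comes from the Apollonian exponent being below $4/3$.

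## VII. Conclusion

For large teams with small footprints and strong sensing in a uniform square, unit-speed ellipses of a fixed axis ratio can be asymptotically optimal exactly when they are segments or circles. Every intermediate shape loses a constant factor, which no optimization of centers, sizes, orientations or phases can remove. When $r\le\tau^3$, the relative gain available from leaving straight lines is of order $\tau$, up to a logarithm.

The constant $c_\eta$ comes from a compactness argument and is not explicit. We have not closed the logarithmic gap for general lines or proved a matching lower bound for circles. Ellipses traversed at variable speed and nonuniform growth rates also remain open.
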